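\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Near-Optimal Convex Programs for Stochastic Predictive Control\\ with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon quadratic control of linear systems with hard input bounds and i.i.d., possibly unbounded noise of finite variance. Saturated noise feedback makes this problem a small convex program, but may realize only a vanishing fraction of the achievable cost reduction, measured from the cost of zero input. We construct a convex program and an on-line safeguard that together always meet the input bounds and, with high probability over samples drawn off-line, realize any prescribed fraction below one of the reduction achievable by arbitrary causal policies. The size of the program does not depend on the entries of the system matrices, the weights, the input bound or the initial state. At fixed accuracy it is quasi-polynomial in the dimensions and the horizon, provided the noise consists of independent blocks of bounded dimension and bounded fourth moment, as Gaussian noise does. For Gaussian noise, a program of polynomial size realizes a fraction of order $1/\sqrt{\log(2Nm)}$, with $N$ the horizon and $m$ the number of inputs. For Schur stable systems with constant weights, the rolling horizon implementation has bounded variance and approaches the optimal average cost as the horizon grows and the tolerances shrink.
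\end{abstract}

\section{Introduction}
A stochastic predictive controller optimizes over feedback policies, and these form an infinite-dimensional set. Practical schemes select a finitely parametrized family on which the optimization is convex. When the noise is unbounded and the inputs obey hard bounds, the family has to be nonlinear, and it is hard to tell how much performance has been given up by selecting it.

Hokayem, Chatterjee and Lygeros~\cite{HCL} proposed inputs that are affine in saturated measurements of the past noise. They proved that the best such policy is found by a quadratic program, and that the state variance is bounded under Model Predictive Control (MPC) and Rolling Horizon Control (RHC) if the system is Schur stable. Their theorem does not compare this policy with the true optimum. We shall see that the loss can be almost total, even for a stable scalar plant.

Three questions therefore arise. (i) Can a convex program of moderate size compete with \emph{all} causal policies while meeting the bounds for every noise realization? (ii) Can its size be independent of the stability margin and the conditioning of the problem? (iii) Does near-optimality carry over to the closed loop?

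Much of the subsequent work concerns stability. It covers more general noise features~\cite{CHL}, marginally stable plants~\cite{Ramponi,Ganguly}, output feedback~\cite{Output}, and saturated tube controllers~\cite{Karam}. The performance results in~\cite{Shin,Schiessl} start from solutions of the finite-horizon problem, whose approximation is our subject. Polynomial decision rules~\cite{Bampou,BIP} and path features~\cite{Aqsha,Features} enlarge the policy family, and dual decision rules~\cite{Kuhn} estimate the loss on a given instance. A priori complexity bounds are known for other types of algorithm. For stochastic dual dynamic programming they grow exponentially with the state dimension~\cite{Lan,Leclere} or rely on strong convexity constants~\cite{Barros}. Recursive stochastic gradient methods~\cite{ZJ,Cetin} need $\exp(\mathrm{poly}(1/\epsilon))$ work per decision for an additive error $\epsilon$ per stage, when the problem data are normalized. The multilevel method of~\cite{Beck} is polynomial for discounted problems with finitely many actions, with a degree that depends on the discount factor. We know of no earlier near-optimality guarantee for the present problem whose complexity is subexponential in both the dimension and the horizon, uniformly over the system matrices and weights.

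Theorem~\ref{t:main} gives such a guarantee for the cost reduction when the noise consists of small independent blocks with bounded fourth moments. It rests on three observations. First, the part of the cost that is linear in the input sees only the dependence of the policy on one noise block at a time. Higher-order interactions can thus be damped at no increase in cost, at the price of a small fraction of the control authority, and interactions of logarithmic order then suffice. Second, a policy of such low order cannot in general be both good and bounded, so we let the optimized policy violate the bound with small probability. An on-line safeguard follows its conditional expectation and freezes the plan before a violation occurs. Third, all the resulting errors can be bounded by multiples of the optimal cost reduction itself, and this removes every condition number from the estimates.

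Several tools are borrowed. The damping is the noise operator on product spaces~\cite[Ch.~8]{OD}, whose use for low-degree approximation is familiar from learning theory~\cite{KOS}. Repairing a decision rule after optimizing it appears, in a different form, in~\cite{CSSZ}, and falling back on the last feasible plan is a common device in MPC. Our lower bound uses Markov's polynomial inequality in the manner of~\cite{NS}.

Section~\ref{s:ps} formulates the problem. Section~\ref{s:main} contains the program and the main theorem, and \S\ref{s:gauss} a smaller program for Gaussian noise. Closed-loop properties are treated in \S\ref{s:stab}. The example in \S\ref{s:ex} quantifies the loss of the earlier policy families, and \S\ref{s:con} concludes.

\subsection*{Notation}
For a vector $z$, $|z|$ is the Euclidean norm, $|z|_\infty$ the maximum norm, and $|z|_M^2:=z\tp Mz$. For random quantities, $\norm{v}_2^2:=\EE|v|^2$ and $\norm{v}_M^2:=\EE|v|_M^2$. For a matrix $\Theta$, $\norm{\Theta}$ is the spectral norm and $\Theta_i$ the $i$-th row. We write $s_+:=\max\{s,0\}$. On stacked input vectors, the subscript $t$ selects a time block and the subscript $i$ a scalar coordinate.

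\section{Problem Statement}\label{s:ps}
The plant is
\begin{equation}\label{e:sys}
 x_{t+1}=Ax_t+Bu_t+Fw_t+r,\qquad |u_t|_\infty\le U,
\end{equation}
with $x_t\in\R^n$ measured exactly, $x_0$ given, $u_t\in\R^m$, $U>0$, and i.i.d.\ noise of finite variance. After moving the mean of $Fw_t$ into $r$ and whitening, we may suppose that $w_t$ has zero mean and identity covariance and that $F$ has full column rank. Then $w_0,\dots,w_{t-1}$ are known at time $t$.

Suppose that $w_t$ splits into independent \emph{blocks} of dimension at most $b$. This is always true with $b=n$. It is true with $b=1$ if $w_t$ has independent components, and in particular for Gaussian noise of any covariance. Let $\xi_1,\xi_2,\dots$ be the blocks of $w_0,\dots,w_{N-1}$, where $N$ is the horizon. For $\eps>0$, let $T(\eps)$ be the least $T\ge1$ such that
\begin{equation}\label{e:tail}
 \EE\bigl[|\xi_j|^2\ind{\{|\xi_j|>T\}}\bigr]\le\eps^2\qquad\text{for all }j.
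\end{equation}
Put $k:=Nm$ and $\nu:=nN+1$.

A square-integrable random vector $u=(u_0,\dots,u_{N-1})\in\R^k$ is \emph{causal} if each $u_t$ is a function of $w_0,\dots,w_{t-1}$. It is \emph{admissible} if also $|u|_\infty\le U$. Given $Q_t\succeq0$ and $R_t\succ0$, its cost is
\[
 J(u):=\EE\Bigl[\sum_{t=0}^{N-1}\bigl(x_t\tp Q_tx_t+u_t\tp R_tu_t\bigr)+x_N\tp Q_Nx_N\Bigr].
\]
Let $J^*(U)$ be the minimum over all admissible policies. It is attained, because $J$ is continuous and strongly convex on a closed convex subset of a Hilbert space. By Jensen's inequality, randomization does not lower it.

Stack the states as $\bar x=\bar Ax_0+\bar Bu+\bar D(\bar F\bar w+\bar r)$, where $\bar w=(w_0,\dots,w_{N-1})$ and the matrices are obtained by iterating~\eqref{e:sys}. Let $\bar Q,\bar R$ be the block diagonal weight matrices, and set
\[
 M:=\bar R+\bar B\tp\bar Q\bar B,\qquad
 C:=-\bar B\tp\bar Q\,\bigl[\,\bar Ax_0+\bar D\bar r\quad \bar D\bar F\,\bigr],\qquad
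 \omega:=\begin{bmatrix}1\\ \bar w\end{bmatrix}.
\]
The vector $\omega$ has at most $\nu$ components $\omega_a$, with $\omega_0=1$. If $c_a$ are the columns of $C$, the \emph{cost reduction} of a causal policy is
\begin{equation}\label{e:delta}
 \Delta(u):=J(0)-J(u)=2\ell(u)-\norm{u}_M^2,\qquad \ell(u):=\sum_a c_a\tp\,\EE[\omega_au].
\end{equation}
Our benchmark is $\Delta^*:=J(0)-J^*(U)$. Two facts will be used repeatedly. If $u$ maximizes $\Delta$ over a convex set containing $0$, the derivative of $s\mapsto\Delta(su)$ at $s=1$ is nonnegative, and hence
\begin{equation}\label{e:energy}
 \norm{u}_M^2\le\Delta(u).
\end{equation}
Also, scaling an optimal policy and using the concavity of $\Delta$ gives
\begin{equation}\label{e:scale}
 J(0)-J^*(sU)\ge s\Delta^*,\qquad 0\le s\le1.
\end{equation}

\section{Near-Optimal Solution under Bounded Control Inputs}\label{s:main}
No assumption on $A$ is made in this section. Fix tolerances $\delta,\eta\in(0,1)$ and define
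\begin{equation}\label{e:par}
\begin{gathered}
 \chi:=4T(1/2),\qquad \eps:=\frac{\eta}{14\nu\chi},\qquad T:=T(\eps),\qquad \beta:=\frac{\eps^2}{T^2},\\
 h:=\frac{\delta\eps\beta}{4k},\qquad
 d:=\Bigl\lceil\frac5\delta\ln\frac{2k}{\eta h}\Bigr\rceil,\qquad U_1:=\Bigl(1-\frac\delta2\Bigr)U.
\end{gathered}
\end{equation}

\paragraph{Features.}
In the space of each block, divide the cube $\{|\xi|_\infty\le T\}$ into equal subcubes of diameter at most $\eps$, and take its complement as one more cell. This needs at most $L:=\lceil2T\sqrt b/\eps\rceil^b+1$ cells. Among the functions of $\xi_j$ that are constant on cells, choose a basis that contains the constant $1$ and is orthonormal for the law of $\xi_j$. On cells of probability zero, give the nonconstant basis functions the value $0$.

Let $\Psi(\bar w)\in\R^P$ list all products of at most $d$ nonconstant basis functions of distinct blocks, including the empty product $1$. By independence,
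\[
 \EE[\Psi\Psi\tp]=I,\qquad\text{and}\qquad P\le(\nu L)^d.
\]
Call $\Theta\in\R^{k\times P}$ \emph{causal} if its rows for time $t$ vanish on all features involving $w_t,\dots,w_{N-1}$. The matrix $\Lambda:=\EE[\omega\Psi\tp]$ is determined by the probabilities and means of the cells, which can be computed off-line.

\paragraph{The program.}
Draw $S:=\lceil16P/(\eta h)^2\rceil$ independent copies $\bar w^1,\dots,\bar w^S$ of $\bar w$, independently of the noise acting on the plant, and solve
\begin{equation}\label{e:prog}
\begin{aligned}
 \min_{\Theta\text{ causal}}\quad&\tr(\Theta\tp M\Theta)-2\tr(\Theta\tp C\Lambda)\\
 \text{s.t.}\quad&|\Theta_i|\le U,\qquad
 \frac1S\sum_{s=1}^S\bigl(|\Theta_i\Psi(\bar w^s)|-U_1\bigr)_+\le hU,\qquad i=1,\dots,k.
\end{aligned}
\end{equation}
The objective equals $-\Delta(\Theta\Psi)$.

\paragraph{The safeguard.}
Given the solution $\Theta$, let $p:=\Theta\Psi$ and define the \emph{plans}
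\[
 X^t:=\EE[p\mid w_0,\dots,w_{t-1}]\in\R^k,\qquad t=0,\dots,N-1.
\]
No integration is needed here: $X^t$ is obtained from $\Theta\Psi$ by deleting the features that involve unobserved noise. Put $H:=\norm{p}_M^2/\beta=\tr(\Theta\tp M\Theta)/\beta$.

At time $0$ the controller adopts the plan $X^0$. At time $t\ge1$, if it has not yet frozen its plan, it tests whether
\begin{equation}\label{e:test}
 |X^t|_\infty\le U\qquad\text{and}\qquad|X^{t-1}|_M^2\le H.
\end{equation}
If so, it adopts $X^t$. Otherwise it freezes the plan $X^{t-1}$ for the rest of the horizon. At every time $t$ it applies block $t$ of its current plan. Denote the resulting policy by $\hat u$.

\begin{theorem}\label{t:main}
Let the noise be i.i.d.\ with finite variance, and let $\delta,\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Problem~\eqref{e:prog} is a feasible convex quadratically constrained quadratic program with a unique solution $\Theta$. The policy $\hat u$ is causal and meets the input bounds for every noise realization.
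\item[(b)] With probability at least $1-\eta$ over the samples,
\begin{equation}\label{e:main}
 J(\hat u)\le J^*\bigl((1-\delta)U\bigr)+\eta\Delta^*,
\end{equation}
and consequently
\begin{equation}\label{e:main2}
 J(0)-J(\hat u)\ge(1-\delta-\eta)\bigl(J(0)-J^*(U)\bigr).
\end{equation}
\item[(c)] If $\EE|\xi_j|^4\le K$ for all $j$, with $K\ge1$, then the numbers of variables and constraints in~\eqref{e:prog}, and the number of arithmetic operations per step of the safeguard, are at most
\[
 \exp\Bigl(c\,\frac b\delta\,\ln^2\frac{2nmNK}{\delta\eta}\Bigr),
\]
where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first bounds the linear term of the cost without reference to the size of $C$ or $M$.

\begin{lemma}\label{l:lin}
Let $v$ be causal, $\gamma\ge\Delta^*$ and $s>0$. Suppose that the vectors $z_a:=\EE[\omega_av]$ satisfy $|z_a|_\infty\le sU$ and $|z_a|_M\le s\sqrt\gamma$ for all $a$. Then $|\ell(v)|\le\nu\chi s\gamma$.
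\end{lemma}
\begin{proof}
We first construct random variables $\varphi_a$ with
\[
 |\varphi_a|\le1,\qquad \EE[\omega_{a'}\varphi_a]=\chi^{-1}\ind{\{a'=a\}}.
\]
Take $\varphi_0:=1/\chi$. For $a\ge1$ write $\omega_a=e\tp\xi_j$, with $e$ a coordinate vector, and let $\tilde\xi:=\xi_j\ind{\{|\xi_j|\le T(1/2)\}}$. By~\eqref{e:tail}, $\Sigma:=\EE[\xi_j\tilde\xi\tp]\succeq\frac34I$. Thus $\psi:=e\tp\Sigma^{-1}\tilde\xi$ satisfies $|\psi|\le\chi/2$ and $\EE[\xi_j\psi]=e$. Since the blocks are centered and independent, $\varphi_a:=(\psi-\EE\psi)/\chi$ has the required properties.

If $\omega_a$ is a component of $w_t$, the time blocks $0,\dots,t$ of $z_a$ vanish, because $v$ is causal. Hence for every $a$ both policies $\pm\varphi_az_a/s$ are admissible. For one of the signs, \eqref{e:delta} gives
\[
 \gamma\ge\Delta^*\ge\frac{2|c_a\tp z_a|}{\chi s}-\gamma .
\]
So $|c_a\tp z_a|\le\chi s\gamma$, and we sum over $a$.
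\end{proof}

Next we recall the orthogonal decomposition on a product space. For each block, take an orthonormal basis of all square-integrable functions of $\xi_j$ that extends the cell basis. The products of basis functions form an orthonormal basis for functions of $\bar w$. Write $u=\sum_{l\ge0}u^{(l)}$, where $u^{(l)}$ collects the products with exactly $l$ nonconstant factors. These parts are orthogonal, both coordinatewise and for $\norm{\cdot}_M$, and they are causal if $u$ is. Since each $\omega_a$ depends on at most one block,
\begin{equation}\label{e:blind}
 \ell(u^{(l)})=0\qquad\text{for }l\ge2.
\end{equation}
For $\rho\in[0,1]$, keep each block with probability $\rho$ and otherwise replace it by an independent copy, independently over the blocks. Let $\mathcal N_\rho u$ be the average of $u$ over this resampling. Its action on the basis shows that $\mathcal N_\rho u=\sum_l\rho^lu^{(l)}$. Being an average, it preserves any almost sure bound on $|u|_\infty$.

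\begin{lemma}\label{l:low}
There is a causal $\Theta^\circ$ such that $p^\circ:=\Theta^\circ\Psi$ satisfies, for all $i$,
\[
 |\Theta^\circ_i|\le U,\qquad
 \EE\bigl(|p_i^\circ|-U_1\bigr)_+\le \mathrm e^{-\delta d/5}U,\qquad
 \Delta(p^\circ)\ge J(0)-J^*\bigl((1-\delta)U\bigr)-3\nu\chi\eps\Delta^*.
\]
\end{lemma}
\begin{proof}
Let $u^\circ$ be optimal for the bound $(1-\delta)U$. By~\eqref{e:energy}, $\norm{u^\circ}_M^2\le\Delta^*$. Let $\mathcal G$ be the $\sigma$-algebra generated by the cells containing the blocks, and put $u:=\EE[u^\circ\mid\mathcal G]$. By independence $u$ is causal, and by Jensen's inequality $|u|_\infty\le(1-\delta)U$ and $\norm{u}_M\le\norm{u^\circ}_M$.

The subcubes together contribute at most $\eps^2$ to $\norm{\omega_a-\EE[\omega_a\mid\mathcal G]}_2^2$. By~\eqref{e:tail}, so does the unbounded cell. Moreover,
\[
 \EE[\omega_a(u^\circ-u)]=\EE\bigl[(\omega_a-\EE[\omega_a\mid\mathcal G])\,u^\circ\bigr].
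\]
By the Cauchy--Schwarz inequality, Lemma~\ref{l:lin} applies to $u^\circ-u$ with $s=\sqrt2\,\eps$ and $\gamma=\Delta^*$. Therefore
\begin{equation}\label{e:quant}
 \Delta(u)\ge\Delta(u^\circ)-3\nu\chi\eps\Delta^*.
\end{equation}

Now set $\rho:=(1+\delta/4)^{-1}\le\mathrm e^{-\delta/5}$ and
\[
 y:=u^{(0)}+\sum_{l\ge1}\rho^{l-1}u^{(l)},\qquad
 p^\circ:=u^{(0)}+\sum_{l=1}^d\rho^{l-1}u^{(l)}.
\]
Since $u$ is causal and $\mathcal G$-measurable, $p^\circ=\Theta^\circ\Psi$ with $\Theta^\circ$ causal. Orthogonality gives $|\Theta_i^\circ|=\norm{p_i^\circ}_2\le\norm{u_i}_2\le U$ and $\norm{p^\circ}_M\le\norm{u}_M$. By~\eqref{e:blind}, $\ell(p^\circ)=\ell(u)$. Hence $\Delta(p^\circ)\ge\Delta(u)$, and~\eqref{e:quant} yields the third claim.

Finally, $y=\rho^{-1}\mathcal N_\rho u-(\rho^{-1}-1)\EE u$, so that
\[
 |y|_\infty\le(2\rho^{-1}-1)(1-\delta)U=(1+\delta/2)(1-\delta)U\le U_1.
\]
It follows that $\EE(|p_i^\circ|-U_1)_+\le\norm{p_i^\circ-y_i}_2\le\rho^d\norm{u_i}_2\le\mathrm e^{-\delta d/5}U$.
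\end{proof}

\begin{lemma}\label{l:safe}
Let $\Theta$ be causal with $|\Theta_i|\le U$ for all $i$, and let $\hat u$ be obtained from $p=\Theta\Psi$ by the safeguard. Then $\hat u$ is causal and $|\hat u|_\infty\le U$ for every noise realization. If also $\EE(|p_i|-U_1)_+\le2hU$ for all $i$, then for every $\gamma\ge\max\{\Delta^*,\norm{p}_M^2\}$,
\[
 \Delta(\hat u)\ge\Delta(p)-11\nu\chi\eps\gamma.
\]
\end{lemma}
\begin{proof}
The test~\eqref{e:test} uses only $w_0,\dots,w_{t-1}$, so $\hat u$ is causal. Let $X^\tau$ be the last plan adopted. Because $p$ is causal, block $t$ of $X^{t'}$ equals $p_t$ whenever $t'\ge t$. The inputs applied up to time $\tau$ thus agree with $X^\tau$, and the later ones do so by construction. Hence
\[
 \hat u=X^\tau .
\]
The plan $X^0$ is the column of $\Theta$ belonging to the constant feature, so $|X^0|_\infty\le U$. Every later adopted plan has passed~\eqref{e:test}. This proves the first claim.

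For the second we may assume $p\ne0$. Consider the events
\[
 E_1:=\Bigl\{\max_t|X^t|_\infty>U\Bigr\},\qquad E_2:=\Bigl\{\max_t|X^t|_M^2>H\Bigr\}.
\]
The plans form a martingale with $X^{N-1}=p$. Doob's maximal inequality, applied to the nonnegative submartingales $(|X_i^t|-U_1)_+$ and $|X^t|_M^2$, gives
\begin{equation}\label{e:doob}
 \PP(E_1)\le k\,\frac{2hU}{\delta U/2}=\eps\beta,\qquad \PP(E_2)\le\beta.
\end{equation}

\emph{The quadratic term.} The time $\tau$ need not be a stopping time, so we compare it with one. Let $\sigma$ be the first $t$ with $|X^t|_\infty>U$ or $|X^t|_M^2>H$, and let $\sigma=N-1$ if there is none. If $|X^\sigma|_\infty\le U$, then $\tau=\sigma$. Otherwise $E_1$ occurs, $\tau=\sigma-1$, and $|X^\tau|_M^2\le H$. By optional sampling and~\eqref{e:doob},
\begin{equation}\label{e:quad}
 \norm{\hat u}_M^2\le\EE|X^\sigma|_M^2+H\,\PP(E_1)\le(1+\eps)\norm{p}_M^2.
\end{equation}

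\emph{The linear term.} The causal vector $v:=p-\hat u$ vanishes outside $E:=E_1\cup E_2$. It satisfies $\norm{v_i}_2\le2U$ and, by~\eqref{e:quad}, $\norm{v}_M\le(1+\sqrt2)\sqrt\gamma$. From~\eqref{e:tail} and~\eqref{e:doob},
\[
 \norm{\omega_a\ind{E}}_2^2\le T^2\,\PP(E)+\eps^2\le3\eps^2\qquad\text{for all }a.
\]
Since $\EE[\omega_av]=\EE[\omega_a\ind{E}v]$ and $(1+\sqrt2)\sqrt3<5$, the Cauchy--Schwarz inequality shows that Lemma~\ref{l:lin} applies with $s=5\eps$. Together with~\eqref{e:quad}, this gives
\[
 \Delta(p)-\Delta(\hat u)\le2|\ell(v)|+\eps\gamma\le11\nu\chi\eps\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) The objective is strictly convex because $M\succ0$. The feasible set is compact and convex, and contains $0$. With $kS$ slack variables the sample constraints become linear. The claims about $\hat u$ are in Lemma~\ref{l:safe}.

(b) The matrix $\Theta^\circ$ of Lemma~\ref{l:low} does not depend on the samples. By Markov's inequality it is infeasible for~\eqref{e:prog} with probability at most $k\mathrm e^{-\delta d/5}/h\le\eta/2$.

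Let $f(z):=(|z|-U_1)_+$, which is $1$-Lipschitz, and let
\[
 Z:=\sup_{|\theta|\le U}\Bigl(\EE f(\theta\tp\Psi)-\frac1S\sum_{s=1}^Sf\bigl(\theta\tp\Psi(\bar w^s)\bigr)\Bigr)\ge0.
\]
Let $\varsigma_s$ be independent uniform signs. Symmetrization and the contraction inequality \cite[Lemmas 26.2 and 26.9]{SSBD} give, in this order,
\[
 \EE Z\le2\,\EE\sup_{|\theta|\le U}\frac1S\sum_s\varsigma_sf\bigl(\theta\tp\Psi(\bar w^s)\bigr)
 \le2\,\EE\sup_{|\theta|\le U}\frac1S\sum_s\varsigma_s\theta\tp\Psi(\bar w^s)\le2U\sqrt{P/S},
\]
where the last step uses $\EE|\Psi|^2=P$. By the choice of $S$, $\PP(Z>hU)\le\eta/2$.

With probability at least $1-\eta$, therefore, $\Theta^\circ$ is feasible and $Z\le hU$. On this event the solution $p=\Theta\Psi$ satisfies $\Delta(p)\ge\Delta(p^\circ)$ and $\EE f(p_i)\le2hU$ for all $i$. By~\eqref{e:energy}, $\norm{p}_M^2\le\Delta(p)$, so Lemma~\ref{l:safe} applies with $\gamma=\max\{\Delta^*,\Delta(p)\}$. Recall that $14\nu\chi\eps=\eta$. If $\Delta(p)\le\Delta^*$, Lemmas~\ref{l:low} and~\ref{l:safe} give
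\[
 \Delta(\hat u)\ge J(0)-J^*\bigl((1-\delta)U\bigr)-\eta\Delta^*.
\]
If $\Delta(p)>\Delta^*$, Lemma~\ref{l:safe} gives $\Delta(\hat u)\ge(1-\eta)\Delta(p)\ge(1-\eta)\Delta^*$, which implies the same inequality. This is~\eqref{e:main}, and~\eqref{e:main2} follows from~\eqref{e:scale}.

(c) The left side of~\eqref{e:tail} is at most $K/T^2$, so $T(s)\le\sqrt K/s$ for $s\le1$. Write $\mathcal L:=\ln(2nmNK/(\delta\eta))$. By~\eqref{e:par}, the logarithms of $\chi$, $1/\eps$, $T$ and $1/h$ are $O(\mathcal L)$. Hence $d=O(\mathcal L/\delta)$ and, since $b\le n$, $\ln(\nu L)=O(b\mathcal L)$. Thus $\ln P$ and $\ln S$ are $O(b\mathcal L^2/\delta)$. The program has $O(k(P+S))$ variables and constraints, and one step of the safeguard takes a number of operations polynomial in $n,k,d,L,P$.
\end{proof}

\begin{remark}
The theorem also bounds a ratio of costs. Let $\kappa:=1+\norm{\bar Q^{1/2}\bar B\bar R^{-1/2}}^2$. For every causal $u$,
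\[
 \sqrt{J(0)}\le\norm{\bar Q^{1/2}\bar x}_2+\sqrt{\kappa-1}\,\norm{\bar R^{1/2}u}_2\le\sqrt{\kappa J(u)},
\]
so $\Delta^*\le\kappa J^*(U)$. With $\eta=\eta'/\kappa$ and $\eta'\in(0,1)$, inequality~\eqref{e:main} gives $J(\hat u)\le(1+\eta')J^*((1-\delta)U)$. The conditioning then enters the exponent in part (c) only through $\ln\kappa$.
\end{remark}

\begin{remark}
The proof uses the coordinates of $u$ only as linear functionals, and the applied sequence is a single plan $X^\tau$. The theorem therefore holds for constraints $|Wu|_\infty\le U$ with any matrix $W$, including limits on input rates. One applies the constraints in~\eqref{e:prog} to the rows of $W\Theta$ and the first test in~\eqref{e:test} to $WX^t$. In~\eqref{e:par}, $k$ becomes the number of rows of $W$, and this number is included as a factor inside the logarithm in (c).
\end{remark}

\subsection{Gaussian Noise: a Program of Polynomial Size}\label{s:gauss}
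For Gaussian noise the safeguard gives a guarantee already for affine policies, without cells or samples. Fix $\eta\in(0,1)$, put $\lambda:=\sqrt{2\ln(2k)+8\ln(24/\eta)}$, and solve
\begin{equation}\label{e:soc}
 \min\ J(\theta+G\bar w)\quad\text{over causal }\theta+G\bar w,\qquad
 \text{s.t.}\quad|\theta_i|+\lambda|G_i|\le U,\quad i=1,\dots,k.
\end{equation}
This program has the form of the one in~\cite{HCL}, with a Euclidean norm in place of the $\ell_1$ norm in the constraint. Such constraints are standard in chance-constrained control; see, e.g.,~\cite{OJM}. Let $\hat u$ be obtained from the solution $p=\theta+G\bar w$ by the safeguard with $H=\infty$.

\begin{proposition}\label{p:gauss}
If the noise is Gaussian, then $\hat u$ meets the input bounds for every noise realization, and
\[
 J(0)-J(\hat u)\ge\frac{1-\eta}{\sqrt{1+\lambda^2}}\,\bigl(J(0)-J^*(U)\bigr).
\]
\end{proposition}
\begin{proof}
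As in Lemma~\ref{l:safe}, $\hat u=X^\tau$ is admissible. For causal $v$, let $\Pi v=\theta'+G'\bar w$ be its coordinatewise orthogonal projection onto the affine functions of $\bar w$. Then $\Pi v$ is causal, and
\begin{equation}\label{e:proj}
 \ell(\Pi v)=\ell(v),\qquad\norm{\Pi v}_M\le\norm{v}_M,\qquad
 |\theta_i'|+\lambda|G_i'|\le\sqrt{1+\lambda^2}\,\norm{v_i}_2.
\end{equation}
Applying this to an optimal policy for the bound $U/\sqrt{1+\lambda^2}$, and using~\eqref{e:scale}, we get $\Delta(p)\ge\Delta^*/\sqrt{1+\lambda^2}$.

Let $E:=\{\max_t|X^t|_\infty>U\}$. L\'evy's maximal inequality and the Gaussian tail bound give $\PP(E)\le2k\mathrm e^{-\lambda^2/2}=(\eta/24)^4$. Let $v:=p-\hat u$, and let $|\cdot|_*$ be either $|\cdot|_M$ or the modulus of one coordinate. Then $|v|_*\le2\cdot\ind{E}\max_t|X^t-\theta|_*$. We combine H\"older's inequality, Doob's $L^4$ inequality, and the Gaussian bound $\EE|G\bar w|_*^4\le3(\EE|G\bar w|_*^2)^2$. With $s:=\eta/6$, this gives
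\[
 (\EE|v|_*^2)^{1/2}\le2\cdot\frac{\eta}{24}\cdot\frac43\cdot3^{1/4}\,(\EE|G\bar w|_*^2)^{1/2}\le s\,(\EE|G\bar w|_*^2)^{1/2}.
\]
Hence $\norm{v}_M\le s\norm{p}_M$ and $\norm{v_i}_2\le s|G_i|\le sU/\lambda$. Since $\lambda\ge1$, \eqref{e:proj} shows that $\pm\Pi v/(2s)$ are feasible for~\eqref{e:soc}. The optimality of $p$ and~\eqref{e:energy} then give
\[
 |\ell(v)|/s\le\Delta(p)+\tfrac14\norm{p}_M^2\le\tfrac54\Delta(p).
\]
Also, $\norm{\hat u}_M^2\le(1+s)^2\norm{p}_M^2\le\norm{p}_M^2+3s\Delta(p)$. Therefore $\Delta(\hat u)\ge(1-6s)\Delta(p)=(1-\eta)\Delta(p)$.
\end{proof}

\section{Stability and Performance Analysis}\label{s:stab}
Let $A$ now be Schur stable, and let $Q_t=Q$ and $R_t=R$ for all $t$. The constants $C_1,C_2,\dots$ may depend on the system, the weights and $U$, but not on $N$, $\delta$ or $\eta$. Since $\sum_t\norm{A^t}<\infty$, Minkowski's inequality shows that every input process with $|u_t|_\infty\le U$ satisfies
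\begin{equation}\label{e:var}
 \norm{x_t}_2\le\norm{A^t}\,|x_0|+C_1\qquad\text{for all }t.
\end{equation}

\subsection{MPC Case}
Here~\eqref{e:prog} or~\eqref{e:soc} is solved at every step from the current state, and the first block of $X^0$ is applied. The program is always feasible and the input meets the bound. By~\eqref{e:var}, the conclusion $\sup_t\EE|x_t|^2<\infty$ of~\cite{HCL} is retained. We make no optimality claim for this implementation.

\subsection{RHC Case}
Here~\eqref{e:prog} is solved at the times $0,N,2N,\dots$ with fresh samples, and $\hat u$ is applied over the following $N$ steps. The average cost of a policy is
\[
 g:=\limsup_{t\to\infty}\frac1t\,\EE\sum_{t'=0}^{t-1}\bigl(x_{t'}\tp Qx_{t'}+u_{t'}\tp Ru_{t'}\bigr).
\]
Let $g^*(U)$ be its infimum over all causal policies with bound $U$, and let $g_0$ be its value for zero input.

\begin{proposition}\label{p:rhc}
Let $A$ be Schur stable and the weights constant. Under the RHC policy, $\sup_t\EE|x_t|^2<\infty$ and
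\[
 g^{\rm RHC}\le g^*\bigl((1-\delta)U\bigr)+C_2\Bigl(\eta+\frac1N\Bigr)
 \le g^*(U)+\delta\bigl(g_0-g^*(U)\bigr)+C_2\Bigl(\eta+\frac1N\Bigr).
\]
\end{proposition}
\begin{proof}
The variance bound is~\eqref{e:var}. Let $V(x)$ be the optimal $N$-step cost from $x$ under the bound $(1-\delta)U$. The same input process, applied from $x$ and from $0$, produces states that differ by $A^tx$. By~\eqref{e:var} the two costs differ by at most
\[
 \norm{Q}\sum_{t\ge0}\bigl(\norm{A^t}^2|x|^2+2C_1\norm{A^t}\,|x|\bigr).
\]
Hence $|V(x)-V(0)|\le C_3(1+|x|^2)$. Again by~\eqref{e:var}, every admissible policy started at $x$ costs at most $C_4(N+|x|^2)$, and this also bounds $\Delta^*$.

Use~\eqref{e:main} on the event where it holds, and the last bound on its complement. Given $x_{jN}=x$, the expected cost of the $j$-th RHC period is then at most
\[
 V(0)+C_3(1+|x|^2)+2\eta C_4(N+|x|^2).
\]
Since $\limsup_j\EE|x_{jN}|^2\le C_1^2$, we obtain $g^{\rm RHC}\le V(0)/N+C_5(\eta+1/N)$.

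Now take any causal policy with bound $(1-\delta)U$. Conditionally on the past, its restriction to the $j$-th period competes in the definition of $V(x_{jN})$. Its expected cost over that period is thus at least
\[
 \EE V(x_{jN})-\EE\bigl[x_{(j+1)N}\tp Qx_{(j+1)N}\bigr].
\]
With~\eqref{e:var}, this gives $g^*((1-\delta)U)\ge(V(0)-C_6)/N$ and proves the first inequality. For the second, scale an arbitrary policy with bound $U$ by $1-\delta$ and use the convexity of the cost.
\end{proof}

\section{An Example}\label{s:ex}
Say that a policy has \emph{order $q$} if each input is a sum of square-integrable functions, each depending on at most $q$ of the vectors $w_t$. The policies of~\cite{HCL} have order one, whatever the saturation functions. So do their extensions to arbitrary features of single noise vectors. Polynomials of degree $q$ in such features have order $q$. The following example shows what is lost when such a policy must satisfy the input bound by itself.

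\begin{proposition}\label{p:gap}
Let $n=m=1$, $A=1-1/N$, $B=F=Q_t=R_t=1$, $x_0=r=0$ and $U=1/N$, with standard Gaussian noise. There is an absolute constant $c'$ such that, for all large $N$ and all $q\ge1$, every admissible policy $u$ of order $q$ satisfies
\[
 J(0)-J(u)\le\frac{c'q^2}{\sqrt N}\,\bigl(J(0)-J^*(U)\bigr).
\]
\end{proposition}
\begin{proof}
Let $y_t:=\sum_{j<t}A^{t-1-j}w_j$ be the uncontrolled state. For causal $u$,
\[
 \ell(u)=-\sum_{t=0}^{N-1}\alpha_t\,\EE[u_ty_t],\qquad\alpha_t:=\sum_{j=0}^{N-1-t}A^{2j+1}.
\]
For $N\ge2$ we have $A^{2N}\ge1/16$. Hence $(N-t)/16\le\alpha_t\le N$ and $\EE|y_t|\ge\frac14\sqrt{2t/\pi}$. Every admissible policy has $\norm{u}_M^2\le NU^2+N(NU)^2\le2N$. The policy $u_t=-U\sgn y_t$ therefore shows that
\[
 \Delta^*\ge\frac{1}{32N}\sum_{t=0}^{N-1}(N-t)\sqrt{2t/\pi}-2N\ge c''N^{3/2}
\]
for an absolute constant $c''>0$ and all large $N$.

Let $u$ be admissible and of order $q$. Almost surely, $\rho\mapsto\mathcal N_\rho u_t=\sum_{l\le q}\rho^lu_t^{(l)}$ is a polynomial of degree at most $q$ that is bounded by $U$ at the rational points of $[0,1]$, and hence on $[0,1]$. Markov's polynomial inequality~\cite{BE} bounds the derivative of such a polynomial on $[0,1]$ by $2q^2U$. At $\rho=0$ this gives $|u_t^{(1)}|\le2q^2U$.

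Write $u_t^{(1)}=\sum_{j<t}f_j(w_j)$, and let $o_j$ be the difference between the essential supremum and the essential infimum of $f_j(w_j)$. By independence, $\sum_jo_j\le4q^2U$. Since $\EE w_j=0$ and $\EE|w_j|\le1$, we have $|\EE[w_jf_j(w_j)]|\le o_j/2$. Hence $|\EE[u_ty_t]|=|\EE[u_t^{(1)}y_t]|\le2q^2U$, and
\[
 \Delta(u)\le2\ell(u)\le4q^2N^2U=4q^2N.
\]
The claim follows with $c'=4/c''$.
\end{proof}

On these instances the program of~\cite{HCL} realizes a fraction $O(N^{-1/2})$ of the achievable reduction, while~\eqref{e:soc} with the safeguard realizes $\Omega(1/\sqrt{\log N})$. To realize $99\%$ of it, a policy that satisfies the bound by itself needs order $\Omega(N^{1/4})$. Theorem~\ref{t:main} achieves this with features of order $O(\log N)$ and the safeguard.

\section{Conclusions}\label{s:con}
A convex program over noise features of low order, followed by a rule that freezes the plan, meets hard input bounds and with high probability recovers nearly all of the cost reduction available to causal policies. For noise made of independent blocks of bounded dimension and bounded fourth moment, its size at fixed accuracy is quasi-polynomial, uniformly over the system matrices and weights. For Schur stable plants with constant weights, the guarantee extends to the average cost of RHC.

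The program is larger than that of~\cite{HCL}, its constants have not been optimized, and we have not tested it numerically. We do not know whether polynomial size suffices for~\eqref{e:main2} uniformly over the data, or whether the dependence on the block dimension can be removed.

\end{document}
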